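# Which Closest Pair Does the GSK Algorithm Find?

Claude

*Autonomous unpublished manuscript*

**Abstract.** The Gilbert–Schlesinger–Kozinec (GSK) algorithm looks for the closest points of two disjoint convex hulls by moving one point in each. The difference of the two points is known to converge. We study the points themselves when the closest pair is not unique. If the optimal faces have dimension at most one, as they do for every planar sample, both points converge. Unless one of them lands exactly on its face, the limit depends neither on the starting pair nor on the other patterns: for parallel edges of lengths $\ell\le L$, it lies a fraction $L/(3L-\ell)$ of the way from the midpoint of the longer edge to that of the shorter one. With two-dimensional faces convergence can fail. We give eleven patterns in $\mathbb R^3$ on which the two points travel forever around a triangle of closest pairs.

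## 1 Introduction

Let $\mathcal S_+$ and $\mathcal S_-$ be finite sets of patterns with disjoint convex hulls $\mathcal C_+$ and $\mathcal C_-$. The Nearest Point Problem is

$$\min\ \tfrac12\|W_+-W_-\|^2\quad\text{s.t. } W_+\in\mathcal C_+,\ W_-\in\mathcal C_- .$$

We call its solutions *closest pairs*. All of them have the same difference $W^*$. The GSK algorithm [2], a two-class descendant of Gilbert's method [1], produces pairs $(W^t_+,W^t_-)$, and López and Dorronsoro [3] proved that $W^t=W^t_+-W^t_-$ tends to $W^*$. This determines the separating hyperplane, but it leaves open whether the algorithm settles on a closest pair. When the hulls face each other along parallel faces, as easily happens with integer data, the two points can slide together without changing their difference. Do they stop, and if so, where?

Convergence to a closest pair is known for alternating projections [4], and for an approximate version of them on polyhedra [5]. A GSK step is much cruder than a projection, being a Frank–Wolfe step on one block. The guarantees for such steps in [2,3,6] concern the difference of the two points, its norm, or the duality gap. On the negative side, Bolte, Combettes and Pauwels [7] showed that Frank–Wolfe iterates may fail to converge, and Bolte and Pauwels [8] did the same for block coordinate descent. Their objectives are built for the purpose from infinite families of nested polygons, so they do not decide what happens for the squared distance.

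We prove that convergence always holds in the plane and can fail in space. The positive result, Theorem 1, holds in any dimension when the optimal faces are points or edges, and it also identifies the limit. For example, let the facing edges of two polygons be $[0,2]\times\{1\}$ and $[-1,4]\times\{0\}$. Every abscissa in $[0,2]$ is optimal, yet every run that stays off these edges converges to the abscissa $17/13$. The proof has three steps: 1) we cut the run at the instants when the two points are exactly opposite each other, 2) we use a nearly monotone function of these states to control the ratio of the heights of the points over their faces, and 3) we deduce that the run cannot keep advancing beyond one particular abscissa. The negative result, Theorem 2, produces an attracting triangle, reminiscent of Shapley's cycle for fictitious play [9].

Section 2 recalls the algorithm. Section 3 proves the two theorems, and Section 4 lists some remaining questions.

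## 2 The GSK Algorithm

The *gap* of a pattern $X\in\mathcal S_\pm$ at time $t$ is

$$\Gamma^t(X)=\pm\,W^t\cdot(W^t_\pm-X).$$

Step $t$ picks a pattern of largest gap over both classes, and stops if that gap is zero. Otherwise it updates only the point of that class:

$$W^{t+1}_\pm=W^t_\pm+\lambda^t(X-W^t_\pm),\qquad \lambda^t=\min\{1,\ \Gamma^t(X)/\|X-W^t_\pm\|^2\}. \tag{1}$$

If $\lambda^t<1$, then $\Gamma^{t+1}(X)=0$. We call the step positive or negative according to the class of $X$. Ties are broken by a fixed ordering of the patterns; only Proposition 1 uses this convention. A run that stops is at a closest pair, so we consider infinite runs.

The only earlier result we need is [3, Theorem 1]: *for disjoint hulls, the GSK iterates satisfy $W^t\to W^*$.* Let $F_\pm$ be the *optimal face* of $\mathcal C_\pm$, on which $\pm W^*\cdot X$ is smallest. The result has three immediate consequences.

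- The lengths of the steps tend to zero.
- From some time $t_0$ on, only patterns in $F_+\cup F_-$ are chosen.
- Every accumulation point of $(W_+^t,W_-^t)$ is a closest pair. In particular, the run converges if that pair is unique.

## 3 Convergence of the Two Points

### 3.1 Faces of Dimension at Most One

Assume that $\dim F_\pm\le1$ and that the closest pair is not unique. Then $F_+-W^*$ and $F_-$ are overlapping segments of one line. Put the origin on this line, let $e\perp W^*$ be its unit direction, and call $X\cdot e$ the *abscissa* of $X$.

Let the abscissae of $F_+$ and $F_-$ fill $[x_1,x_2]$ and $[y_1,y_2]$, with lengths $L_\pm$, midpoints $c_\pm$ and intersection $J$. We name the patterns of $F_\pm$ by their abscissae. Exchanging the classes if necessary, we assume $L_+\le L_-$ and define

$$z^*=c_-+\frac{L_-}{3L_--L_+}\,(c_+-c_-). \tag{2}$$

For $t\ge t_0$ we can write

$$W_+^t=W^*+p^te+a^tN_+,\qquad W_-^t=q^te-b^tN_-,$$

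with fixed vectors $N_\pm\perp e$ such that $W^*\cdot N_\pm=1$. The *heights* $a,b\ge0$ vanish exactly on the faces, and a step multiplies the height of its class by $1-\lambda^t$. Put $w=p-q$. Then $a,b,w\to0$, and the gaps of patterns $x\in F_+$ and $y\in F_-$ are

$$\Gamma(x)=\tilde a+w(p-x),\qquad \Gamma(y)=\tilde b+w(y-q). \tag{3}$$

Here $\tilde a=a\,W\cdot N_+=a(1+o(1))$ and $\tilde b=b\,W\cdot N_-=b(1+o(1))$ are polynomials in $(a,b)$.

Let $m$ and $M$ be the lower and upper limits of $p^t$, which are also those of $q^t$. Then $[m,M]\subset J$. The word *late* will mean "at all sufficiently large times". We first deal with runs that land on a face.

**Proposition 1.** *If $a^t=0$ or $b^t=0$ for some $t\ge t_0$, then $m=M$.*

*Proof.* The argument does not use $L_+\le L_-$, so we may assume that $b=0$ from some time on. Suppose $m<M$. Choose an open interval $I$, with closure in $(m,M)$, that avoids the points $x$, $y_2-(x-x_1)$ and $y_1+(x_2-x)$ for every pattern $x\in F_+$.

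Consider a late negative step that ends with $q\in I$. Its gap was positive, so $w\neq0$ before it, and it used $y_1$ or $y_2$. Hence $\lambda<1$, and it leaves $w=0$. Since the run does not stop, $a$ never vanishes. All patterns of $F_+$ now tie, so the next step uses a fixed pattern $x_0$.

After a positive step using $x$ we have $\tilde a=w(x-p)$. The sign of $w$ is determined by the pattern used: it is negative for $x_1$, positive for $x_2$, and given for $x_0$ by the side of $I$ on which $x_0$ lies. If $w>0$, the next candidates are $x_1$ and $y_2$, with gaps $w(x-x_1)$ and $w(y_2-q)$. If $w<0$, they are $x_2$ and $y_1$, with gaps $|w|(x_2-x)$ and $|w|(q-y_1)$.

These comparisons have the same outcome for all $q\in I$. So the next negative step always uses the same endpoint, and from points of $I$ the abscissa $q$ moves in one direction only. But $q$ crosses $I$ in both directions infinitely often, in steps of vanishing length. This is a contradiction. □

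From here until Theorem 1 we assume $a^t,b^t>0$ for all $t\ge t_0$, so that $\lambda^t<1$.

**Proposition 2.** *Late steps use only $x_1,x_2,y_1,y_2$, and each of these is used infinitely often. At late times $x_1<p<x_2$ and $y_1<q<y_2$.*

*Proof.* The pattern just used has gap zero, which forces $w\ne0$. By (3), the next pattern is an endpoint.

Since $a\to0$, there are infinitely many positive steps. After one that uses $x$, we have $|x-p|/a=(1+o(1))/|w|\to\infty$. The ratio $(p-x_1)/a$ is nondecreasing, and constant unless $x_2$ is used. Likewise $(x_2-p)/a$ is nondecreasing, and constant unless $x_1$ is used. So both endpoints are used infinitely often, and both ratios tend to $+\infty$. The negative class is treated in the same way. □

We introduce the distances to the endpoints,

$$l_+=p-x_1,\quad r_+=x_2-p,\quad l_-=q-y_1,\quad r_-=y_2-q,$$

and the quantities

$$A=r_--l_+,\quad B=l_--r_+,\quad \kappa=\frac{\tilde b}{\tilde a},\quad \kappa_1=\frac{l_-}{L_--l_+},\quad \kappa_2=\frac{r_-}{L_--r_+}.$$

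Notation such as $A(z)$ means the value at $p=q=z$. Direct computation gives

$$A+B=L_--L_+\ge0,\qquad 1-\kappa_1=\frac{A}{L_--l_+},\qquad 1-\kappa_2=\frac{B}{L_--r_+}, \tag{4}$$

$$(\kappa_2-1)l_++B=(1-\kappa_2)(L_--L_+), \tag{5}$$

and, at $p=q=z$,

$$l_-(L_--r_+)-r_-(L_--l_+)=Bl_--Ar_-=(3L_--L_+)(z-z^*). \tag{6}$$

Thus $\kappa_1(z)-\kappa_2(z)$ has the sign of $z-z^*$.

If $w>0$, the candidates for the next step are $x_1$ and $y_2$. If $w<0$, they are $x_2$ and $y_1$. In the two cases, respectively,

$$\Gamma(y_2)-\Gamma(x_1)=\tilde b-\tilde a+wA,\qquad \Gamma(y_1)-\Gamma(x_2)=\tilde b-\tilde a+|w|B. \tag{7}$$

Since the pattern just used has gap zero, we obtain the following rules. The reverse strict inequality selects the other candidate.

| Pattern just used | Value of $w$ | Next pattern | Other candidate |
|---|---|---|---|
| $y_1$ | $\tilde b/l_-$ | $y_2$ if $\kappa>\kappa_1$ | $x_1$ |
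| $y_2$ | $-\tilde b/r_-$ | $y_1$ if $\kappa>\kappa_2$ | $x_2$ |
| $x_1$ | $-\tilde a/l_+$ | $y_1$ if $(\kappa-1)l_++B>0$ | $x_2$ |
| $x_2$ | $\tilde a/r_+$ | $y_2$ if $(\kappa-1)r_++A>0$ | $x_1$ |

Every late step changes the sign of $w$. So in the course of step $t$ the pair passes through a unique *level state*, at which $p=q$. We denote its abscissa by $z_t$ and its ratio $b/a$ by $k_t$. The lower and upper limits of $z_t$ are again $m$ and $M$.

*Move $t$* is the passage from the level state of step $t-1$ to that of step $t$. Its *length* is $|w^t|$. According to the patterns used in these two steps, in either order, there are four kinds of move.

- A *right move* uses $x_2,y_2$. It increases $z$ by its length and preserves $a/r_+$ and $b/r_-$.
- A *left move* uses $x_1,y_1$. It decreases $z$ by its length and preserves $a/l_+$ and $b/l_-$.
- A *positive bounce* uses $x_1,x_2$. It preserves $z$ and increases $k$.
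- A *negative bounce* uses $y_1,y_2$. It preserves $z$ and decreases $k$.

Reversing $e$ exchanges left and right, the indices 1 and 2, and $A$ and $B$. We refer to this symmetry as *reflection*.

**Proposition 3.** *Fix $\delta>0$. No late right move has $A(z_t)\le-\delta$, and no late left move has $B(z_t)\le-\delta$.*

*Proof.* Suppose move $t$ is such a right move. By (4), $A\le-\delta/2$ and $B\ge\delta/2$ at times $t-1$ and $t$. By (7), choosing $x_2$ then requires $\tilde a-\tilde b\ge\delta|w|/2$, and choosing $y_2$ requires $\tilde a-\tilde b\le-\delta|w|/2$. So step $t-1$ changes $\tilde a-\tilde b$ by at least $\delta(|w^{t-1}|+|w^t|)/2$.

That step changes one abscissa by $|w^{t-1}|+|w^t|$. It changes the corresponding height by this amount times $a^t/r_+^t$ or $b^t/r_-^t$, a factor equal to $(1+o(1))|w^t|=o(1)$. Since $\tilde a-\tilde b$ is Lipschitz in $(a,b)$, this is a contradiction. The second claim follows by reflection. □

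The main step is the following barrier.

**Proposition 4.** *If $M>z^*$, there is $\eta>0$ such that no late step with $p^t\ge M-\eta$ uses $x_2$.*

*Proof.* We have $B(M)>0$, since otherwise $A(M)\ge0$ by (4), and (6) would give $M\le z^*$. We claim that for some $\eta_0>0$,

$$k_t\ge\kappa_2(M)+\eta_0\quad\text{for all late }t\text{ with }z_t\ge M-\eta_0. \tag{8}$$

In both cases below, $l_-$ and $r_-$ will be bounded away from zero. A move then lowers $\log b$ by at most a constant times its length, and a negative bounce has length of exact order $b$. Since $b\to0$,

$$\text{right moves, left moves and negative bounces together have infinite length.} \tag{9}$$

Write $\bar\kappa=\max\{\kappa_1,\kappa_2\}$. For a constant $\gamma>0$ to be chosen, call a negative bounce $t$ *high* if $\kappa>\bar\kappa-\gamma$ at time $t$, and *low* otherwise. For any negative bounce, $k_t=(1+o(1))\kappa^t$.

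*Case 1: $A(M)<0$.* By Proposition 3, no late right move ends near $M$. Hence $z_t$ eventually stays near $M$ and is nonincreasing, and the left moves have finite total length. All four distances are positive at $M$: this holds for $r_\pm$ by monotonicity, and for $l_\pm$ because $A(M)<0<B(M)$.

Choose $\gamma<\kappa_1(M)-\kappa_2(M)$. A late low bounce has $\kappa\le\kappa_1-\gamma$. By the table it uses $y_2$ and then $y_1$, and the next step uses $x_1$. So it is followed by a left move of comparable length, and the low bounces have finite total length.

By (9) there are infinitely many high bounces. All other moves decrease $\log k$ by a finite total amount. Therefore $\liminf k_t\ge\kappa_1(M)-\gamma$, which gives (8).

*Case 2: $A(M)\ge0$.* Now $L_->L_+$. Also $B(m)\ge0$, since otherwise the reflection of the first argument in Case 1 would give $m=M$, contrary to $B(M)>0$. So $A,B\ge0$ on $[m,M]$. On this interval $l_-\ge(x_2-y_1)/2$ and $r_-\ge(y_2-x_1)/2$. At late times, $\kappa_1$ and $\kappa_2$ therefore lie between a positive constant and $1+o(1)$.

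Fix $0<\varepsilon<(1-L_+/L_-)^2$ and define

$$g(z)=\frac{r_+}{r_-}+\varepsilon\frac{l_+}{l_-},\qquad \Psi_t=k_t\,g(z_t).$$

The function $g$ is bounded above and below by positive constants near $[m,M]$ in $J$. We examine how each kind of move affects $\Psi$.

*(a) Right moves, left moves and positive bounces.* A positive bounce increases $\Psi$. A right move preserves $kr_+/r_-$. Differentiating with this quantity fixed gives

$$\frac{d\Psi}{dz}=\frac{\varepsilon k}{l_-}\left(\frac{A}{r_-}+\frac{Bl_+}{r_+l_-}\right).$$

The bracket is positive on $[m,M]$. Indeed, both terms are nonnegative, and $A=0$ implies $B>0$ and $l_+=r_->0$. The bracket is also continuous if we give it the value $+\infty$ where $r_+=0$. So it is bounded below by a positive constant near $[m,M]$.

For a left move, $kl_+/l_-$ is preserved, and $-d\Psi/dz$ is $k/r_-$ times the reflected bracket. Thus each late right or left move increases $\log\Psi$ by at least a fixed positive multiple of its length.

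*(b) High bounces.* By the choice of $\varepsilon$, the function

$$f(z)=\kappa_2\frac{r_+}{r_-}+\varepsilon\kappa_1\frac{l_+}{l_-}=\frac{r_+}{L_--r_+}+\varepsilon\frac{l_+}{L_--l_+}$$

is strictly decreasing. For $m\le z<M$ we get $\bar\kappa(z)g(z)\ge f(z)>f(M)\ge\kappa_2(M)g(M)$. At $M$ we have $\bar\kappa=\kappa_1>\kappa_2$. By compactness we can choose $\gamma$ so that

$$\beta:=\min_{[m,M]}(\bar\kappa-\gamma)g>\kappa_2(M)g(M).$$

Every high bounce then ends with $\Psi_t\ge\beta-o(1)$.

*(c) Low bounces.* Suppose a late low bounce $t$ uses $y_2$ and then $y_1$; the other order is its reflection. At time $t$ we have $\kappa_2\le\kappa\le\kappa_1-\gamma\le1-\gamma/2$. By (5),

$$\kappa_1-\kappa\ge\gamma,\qquad(\kappa-1)l_++B\ge\gamma(L_--L_+)/2. \tag{10}$$

As long as the two left-hand sides stay positive, the steps alternate between $y_1$ and $x_1$, and no bounce occurs.

Let $\theta<1$. While $ab\ge\theta a^tb^t$, each height keeps at least a fraction $\theta$ of its value. Then $p$ and $q$ have moved by at most $(1-\theta)L_-$, and $b/a$ has changed by a factor in $[\theta,1/\theta]$. If $\theta$ is close enough to 1, independently of $t$, both left-hand sides in (10) therefore stay positive.

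So $ab$ shrinks at least by the factor $\theta$ between consecutive late low bounces. At these bounces $b/a$ is bounded, so their lengths are $O(\sqrt{ab})$ and have a finite sum. The total decrease of $\log\Psi$ that they cause is finite.

If there are infinitely many high bounces, (a)–(c) give $\liminf\Psi_t\ge\beta$. If there are finitely many, (9), (a) and (c) give $\Psi_t\to\infty$. Either way (8) follows, by continuity of $g$.

*Conclusion.* Step $t$ can use $x_2$ only if step $t-1$ used $x_1$ or $y_2$. In both situations $\kappa^t\ge(1-o(1))k_{t-1}$. If $t$ is late and $p^t$ is close enough to $M$, then (8) gives $\kappa>\kappa_2$ at time $t$, and $B(M)>0$ gives $\kappa_2<1$. By (5) and the table, step $t$ uses $y_1$. □

**Theorem 1.** *Suppose both optimal faces have dimension at most one, as is the case for every planar sample with disjoint hulls. Then $(W^t_+,W^t_-)$ converges to a closest pair from every starting pair. If the closest pair is not unique, then either one of the two points lies on its optimal face at all late times, or the limit is the closest pair with abscissa $z^*$ given by (2).*

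*Proof.* By Section 2 and Proposition 1, only the case $a^t,b^t>0$ remains. Suppose $M>z^*$, and take $\eta$ from Proposition 4. The abscissa $p$ increases only in steps that use $x_2$, and their lengths tend to zero. If $p^t<M-\eta$ at a sufficiently late time, then $p$ stays below $M-\eta/2$ forever, contrary to the definition of $M$. So $p^t\ge M-\eta$ at all late times, and $x_2$ is used only finitely often. This contradicts Proposition 2. Hence $M\le z^*$, and $m\ge z^*$ by reflection. □

A point can be on its optimal face only if it started there or made a step with $\lambda^t=1$. The theorem shows that one of the points must end up on its face when $z^*\notin[x_1,x_2]$. We now check that, when $z^*$ is inside the shorter edge, the other alternative occurs for a whole interval of starting positions.

**Proposition 5.** *Let $x_1<z^*<x_2$, and let $(Z_+,Z_-)$ be a closest pair whose abscissa $\zeta$ is near enough to $z^*$. Let $V_\pm\in\mathcal C_\pm$ have different abscissae and heights $0<a<b$. For all small $h>0$, the run started at $Z_\pm+h(V_\pm-Z_\pm)$ never meets $F_\pm$, and so it converges to the closest pair with abscissa $z^*$.*

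*Proof.* Since $|c_+-c_-|<(L_++L_-)/2$, formula (2) gives $y_1<z^*<y_2$. In this proof let $[m,M]$ denote a small interval in the interior of $J$ with $m<z^*<M$, and let $\zeta\in(m,M)$.

While $z_t\in[m,M]$, induction shows that $a,b,w=O(h)$, that only the four endpoints are chosen, and that $\lambda^t=O(h)$. So the preceding estimates hold from time 0, with $o(1)$ now referring to $h\to0$.

If $L_+=L_-$, then $A(M)<0$ and $B(m)<0$, and Proposition 3 keeps $z_t$ in $[m,M]$. If $L_+<L_-$, then by (4) and (6) we may assume $A,B>0$ on $[m,M]$. Thus $k_0>1>\bar\kappa(z_0)$, so $\Psi_0\ge\beta$. Parts (a)–(c) above give $\Psi_t\ge\beta-o(1)$ until the run leaves the interval. As in Proposition 4, $x_2$ is then not chosen near $M$, and by reflection $x_1$ is not chosen near $m$. So the run never leaves the interval, and $\lambda^t<1$ throughout. □

### 3.2 Faces of Dimension Two

Let $T\subset\mathbb R^2$ be an equilateral triangle with unit sides, centred at the origin, with corners $T_0,T_1,T_2$ in counterclockwise order. Indices are taken modulo 3. Put $e_j=T_{j+1}-T_j$, with $e_0=(1,0)$, and define

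$$u_j=T_j+4e_j,\qquad d_j=T_{j+1}+2(e_{j+1}-e_j).$$

For a small $h>0$, let $X_+=(T_0,\,1+h)$ and $X_-=(T_0-he_0/3,\,-h)$. The sample in $\mathbb R^3$ is

$$\mathcal S_+=\{(u_j,1),(d_j,1):j=0,1,2\}\cup\{X_+\},\qquad \mathcal S_-=\{(u_j,0):j=0,1,2\}\cup\{X_-\}. \tag{11}$$

Here $W^*=(0,0,1)$. We shall see that the two points advance together towards $u_j$, until a single step towards $d_j$ deflects them towards $u_{j+1}$.

The triangle $T$ lies in the interior of $\operatorname{conv}\{u_0,u_1,u_2\}$, at distance more than 2 from every $u_j$ and $d_j$. The patterns $X_\pm$ are never chosen, because their vertical projections onto $F_\pm$ have strictly larger gaps.

Write $W_+=(p,1+a)$ and $W_-=(q,-b)$, with $p,q\in\mathbb R^2$. In this subsection we put

$$H=1+a+b,\qquad v=\frac{p-q}{Ha},\qquad\kappa=\frac ba .$$

After division by $Ha$, the gaps of $(x,1)$ and $(x,0)$ are, respectively,

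$$1-v\cdot(x-p)\qquad\text{and}\qquad\kappa+v\cdot(x-q). \tag{12}$$

Suppose that $p$ is near $T$, $v$ is bounded, $\kappa$ is near 1 and $a$ is small. By (1), a step towards $x$ then has $\lambda=O(a)$, and it changes $p$, $q$ and $\kappa$ by $O(a)$. Up to an error $O(a)$, it replaces $v$ by its orthogonal projection on the line

$$v\cdot(x-p)=1\ \ \text{(positive step)},\qquad v\cdot(x-p)=-\kappa\ \ \text{(negative step)}. \tag{13}$$

We now define the map that describes the passage along one side of the triangle. Let $\xi=(p,v)$ be near $\xi^*=(T_0,e_0/3)$, and let $\kappa$ be near 1. Let $e$ be the unit vector along $u_0-p$, let $n$ be its rotation by $90^\circ$, and put $s=v\cdot n$. Set

$$\bar r=\frac{(u_0-d_0)\cdot e}{1+\kappa-s\,(u_0-d_0)\cdot n},\qquad \bar p=u_0-\bar re,\qquad\bar v=\frac e{\bar r}+sn,$$

$$\Phi_\kappa(\xi)=R^{-1}\Big(\bar p,\ \ \bar v+(1+\kappa)\frac{d_0-\bar p}{\|d_0-\bar p\|^2}\Big),$$

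where $R$ rotates both components by $120^\circ$. This map is smooth in $(\xi,\kappa)$.

**Proposition 6.** *Start from a state with $(\xi,\kappa)$ near enough to $(\xi^*,1)$ and $a>0$ small enough. Then GSK alternates between $(u_0,0)$ and $(u_0,1)$ finitely many times, and next uses $(d_0,1)$. The resulting state satisfies*

$$R^{-1}\xi'=\Phi_\kappa(\xi)+O(a),\qquad\kappa'=\kappa+O(a),\qquad 0<a'\le\tfrac45a,$$

*with uniform constants.*

*Proof.* All error terms refer to the initial value of $a$. While only the two copies of $u_0$ are used, the vectors $(u_0-p)/a$ and $(u_0-q)/b$ are exactly constant. Hence $p=u_0-re$, with $a$ proportional to $r$. Moreover, $\kappa$ is a constant multiple of $\|u_0-q\|/\|u_0-p\|$, and

$$v\cdot n=\frac{(u_0-q)\cdot n}{Ha}$$

is a constant multiple of $\kappa/H$. So, as long as $v$ stays bounded and $r\ge2.9$, both $\kappa$ and $v\cdot n$ stay within $O(a)$ of their initial values, however many steps are made. By (13) and induction, $v$ does stay bounded, and

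$$v=sn-\frac\kappa re+O(a)\ \text{ after a negative step},\qquad v=sn+\frac1re+O(a)\ \text{ after a positive step}.$$

To see which patterns are chosen, consider first the limiting values $e=e_0$, $s=0$, $\kappa=1$, $a=0$. For $x=u_0,u_1,u_2,d_0,d_1,d_2$, the numbers $(x-T_0)\cdot e_0$ are

$$4,\quad-1,\quad-\tfrac32,\quad-2,\quad\tfrac12,\quad3 .$$

By (12), each class has a unique best pattern, as follows.

| State | Best positive pattern and gap | Best negative pattern and gap |
|---|---|---|
| Initial, $v=e_0/3$ | $d_0$, $\ 5/3$ | $u_0$, $\ 7/3$ |
| After a negative step | $u_0$, $\ 2$ | $u_2$, $\ 11/(2r)$ |
| After a positive step | $d_0$, $\ 6/r$ | $u_0$, $\ 2$ |

For $2.9\le r\le4.1$, every comparison has a positive margin except the one between the two entries of the last row. The others therefore persist under small perturbations, and the alternation continues until $d_0$ is chosen.

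After a positive step, the normalized gap of $(d_0,1)$ minus that of $(u_0,0)$ is

$$(u_0-d_0)\cdot(e/r+sn)-1-\kappa+O(a).$$

The main term vanishes at $r=\bar r$, which is near 3. Its derivative in $r$ is negative and bounded away from zero. Each positive step decreases $r$ by an amount of exact order $a$. Hence $d_0$ is chosen at $r=\bar r+O(a)$, however ties are broken.

Since $\bar v\cdot(d_0-\bar p)=-\kappa$, one more application of (13) gives the formula for $\xi'$. Finally, $r$ went from about 4 to about 3, so $a'/a$ is near $3/4$. □

**Proposition 7.** *We have $\Phi_1(\xi^*)=\xi^*$, and the derivative of $\Phi_1$ at $\xi^*$ has spectral radius $3/4$.*

*Proof.* We have $u_0-d_0=(6,-\sqrt3)$. At $\xi^*$ this gives $\bar r=3$, $\bar p=T_1$ and $\bar v=e_0/3$. The vector $d_0-\bar p=2(e_1-e_0)$ has squared norm 12. So the new value of $v$ is $e_0/3+(e_1-e_0)/3=e_1/3$, and $\xi^*$ is fixed.

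The map depends on $\xi$ only through the polar angle $\varphi$ of $e$ and the number $\psi=\varphi+3s$. It is enough to linearize the induced map on $(\varphi,\psi)$, which has the same nonzero eigenvalues. To first order,

$$\bar r=3-\tfrac{\sqrt3}2\psi,\qquad\bar p=T_1+\big(\tfrac{\sqrt3}2\psi,\,-3\varphi\big),$$

and $\bar v$ has polar angle $\psi$. Consequently $u_1-\bar p$ turns through the angle $\varphi'=-\frac38\varphi+\frac3{16}\psi$, and $d_0-\bar p$ turns through $\chi=-\frac34\varphi+\frac18\psi$.

For $\kappa=1$, the new $v$ is the mirror image of $\bar v$ in the line orthogonal to $d_0-\bar p$. It therefore turns through $2\chi-\psi$. Its unperturbed length is $1/3$, so $s'=(2\chi-\psi-\varphi')/3$ and $\psi'=2\chi-\psi$. Thus

$$\begin{pmatrix}\varphi'\\ \psi'\end{pmatrix}=\begin{pmatrix}-3/8&3/16\\-3/2&-3/4\end{pmatrix}\begin{pmatrix}\varphi\\ \psi\end{pmatrix}.$$

The trace is $-9/8$ and the determinant is $9/16$. The eigenvalues are complex conjugates of modulus $3/4$. □

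**Theorem 2.** *Let $h>0$ be small enough. Run GSK on the sample (11), with any tie-breaking rule, from $(X_+,X_-)$ or from any pair in $\mathcal C_+\times\mathcal C_-$ within distance $h^2$ of it. Then the set of accumulation points of $(W_+^t,W_-^t)$ is*

$$\{((z,1),(z,0)):z\in\partial T'\},$$

*where $T'$ is an equilateral triangle whose corners are within $O(h)$ of those of $T$. In particular, neither $W_+^t$ nor $W_-^t$ converges.*

*Proof.* By Proposition 7, there is a norm on $\mathbb R^4$ in which the derivative of $\Phi_1$ at $\xi^*$ has norm less than $4/5$. Choose a small closed ball $\mathcal B$ around $\xi^*$, and then a small interval $K$ around 1, so that Proposition 6 applies on $\mathcal B\times K$. We may also require that, for $\kappa\in K$, the map $\Phi_\kappa$ is $\frac56$-Lipschitz on $\mathcal B$ and sends it into the concentric ball with $\frac67$ of its radius.

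Initially $\xi=\xi^*+O(h)$, $\kappa=1+O(h)$ and $0<a\le2h$. The patterns that can be chosen are invariant under rotation by $120^\circ$, so we can apply Proposition 6 repeatedly, rotating the coordinates each time. The successive states satisfy

$$\xi_{j+1}=\Phi_{\kappa_j}(\xi_j)+O(a_j),\qquad\kappa_{j+1}=\kappa_j+O(a_j),\qquad a_j\le2h\,(4/5)^j .$$

For small $h$, induction keeps $(\xi_j,\kappa_j)$ in $\mathcal B\times K$ for all $j$. The $\kappa_j$ converge to some $\kappa_\infty=1+O(h)$. Hence $\xi_{j+1}=\Phi_{\kappa_\infty}(\xi_j)+o(1)$, and $\xi_j$ converges to the fixed point $(p_\infty,v_\infty)=\xi^*+O(h)$ of this contraction.

Let $T'$ have as corners $p_\infty$ and its two rotations. In the original coordinates, the successive turning points of $p$ approach these corners in cyclic order. Between two turning points, $p$ follows a straight segment up to an error $O(a_j)$, in steps of length $O(a_j)$. Since $a$, $b$ and $p-q$ tend to zero, the accumulation set is as stated. □

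## 4 Conclusions and Further Work

Convergence of the GSK weight vector does not imply convergence of the two points, and three is the smallest dimension in which they can fail to converge. In the example of Theorem 2 the separating hyperplane converges, while the coefficients of the patterns keep oscillating. When the optimal faces are parallel edges, the algorithm has a definite bias. The rule that updates the class with the larger gap drives every run that stays off the faces to the abscissa (2), where the two thresholds $\kappa_1$ and $\kappa_2$ agree.

We have not settled the mixed case of an edge facing a polygon. It would also be useful to know how fast (2) is approached, and which sets of closest pairs can occur as accumulation sets in higher dimensions.

## References

1. Gilbert, E.G.: An Iterative Procedure for Computing the Minimum of a Quadratic Form on a Convex Set. SIAM J. Control 4, 61–80 (1966)
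2. Franc, V., Hlaváč, V.: An Iterative Algorithm Learning the Maximal Margin Classifier. Pattern Recognition 36, 1985–1996 (2003)
3. López, J., Dorronsoro, J.R.: A Common Framework for the Convergence of the GSK, MDM and SMO Algorithms. In: ICANN 2010, Part II. LNCS, vol. 6353, pp. 82–87. Springer (2010)
4. Cheney, W., Goldstein, A.A.: Proximity Maps for Convex Sets. Proc. Amer. Math. Soc. 10, 448–450 (1959)
5. Aharoni, R., Censor, Y., Jiang, Z.: Finding a Best Approximation Pair of Points for Two Polyhedra. arXiv:1707.09639
6. Braun, G., Pokutta, S., Weismantel, R.: Alternating Linear Minimization: Inspired by von Neumann's Alternating Projections. arXiv:2212.02933
7. Bolte, J., Combettes, C.W., Pauwels, E.: The Iterates of the Frank–Wolfe Algorithm May Not Converge. Mathematics of Operations Research, doi:10.1287/moor.2022.0057
8. Bolte, J., Pauwels, E.: Curiosities and Counterexamples in Smooth Convex Optimization. Mathematical Programming 195, 553–603 (2022)
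9. Shapley, L.S.: Some Topics in Two-Person Games. In: Advances in Game Theory. Annals of Mathematics Studies, vol. 52, pp. 1–28. Princeton University Press (1964)
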